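\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newcommand{\bbR}{\mathbb R}
\newcommand{\Exp}{\mathbb E}
\newcommand{\indic}[1]{\mathbf 1\{#1\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\gain}{gain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Approximate Pure Equilibrium Learning in Monotone Congestion Games: Observed Loads Give an Exponential Speedup}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many rounds $n$ uncoupled players need to settle on a pure additive $\eps$-Nash equilibrium of an atomic congestion game with $m$ resources. Strategy sets are arbitrary and private, latencies are unknown nondecreasing functions with values in $[0,1]$, observations are exact, and players know $n$ and their own indices.
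If each player sees the costs and loads of the resources she selects, then $O(m^8\eps^{-1}\log n)$ rounds suffice, and the dependence on $n$ is optimal. This protocol signals through the loads and is not computationally efficient.
If she sees only the costs, then for $\eps<1/2$ any dynamics needs $\Omega(n/\log n)$ rounds on some game with $m=O(\log n)$. For constant $\eps$ and such $m$, this is tight up to polylogarithmic factors.
We also give a multiplicative-weights method that uses no load observations and takes $\mathrm{poly}(m,1/\eps)\log^4 n$ expected rounds, provided that all resource costs are posted or that latencies are strictly increasing.
\end{abstract}

\section{Introduction}

Congestion games describe users who share resources that slow down under load. In a road network or a data center, the number of users $n$ is often far larger than the number of resources $m$. A pure Nash equilibrium (PNE) always exists, because improving moves decrease a potential \citep{rosenthal}. Exact equilibria are PLS-hard to find \citep{fabrikant}, but with latencies in $[0,1]$, at most $nm/\eps$ sequential moves lead to a profile at which nobody can gain more than $\eps$. The factor $n$ is unavoidable when players move one at a time. When they move together, they can overshoot.

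Concurrent protocols with a logarithmic or better dependence on $n$ are known for load balancing \citep{evendar,berenbrink}. In symmetric games of bounded elasticity, imitation approximately satisfies all but a small fraction of the players in logarithmic time, although the last player may take polynomially long \citep{ackermann}. For general games under partial feedback, the known bounds are polynomial in $n$ and concern mixed equilibria \citep{cui,panageas,dadi}.

Recently, \citet{michou} let each player observe the \emph{loads} of her selected resources as well as their costs. Loads tell a player something about the rest of the population. In symmetric games with strictly increasing latencies, they use this to obtain last-iterate convergence to the symmetric mixed equilibrium, with expected exploitability $\eps$ after $O(\eps^{-3})$ rounds. The hidden factor is polynomial in $n$, $m$ and the inverse of the smallest latency increment. They list the observation of loads among the limitations of their analysis. How much is this observation worth?

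\paragraph{Contribution and techniques.}
We show that, for approximate pure equilibria, it reduces the number of rounds exponentially. Our upper bounds hold for asymmetric games with arbitrary nondecreasing latencies in $[0,1]$, and they satisfy every player. We assume exact observations, synchronous rounds, and that players know $n$ and their own indices. Table~\ref{tab:results} summarizes the results.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
A player observes & Upper bound & Lower bound\\
\midrule
Own costs and loads & $O(m^8\eps^{-1}\log n)$ (Thm.~\ref{thm:loads}) & $\Omega(\log n)$\\
Costs of all resources & $O(m^3\eps^{-2}\lambda^4)$ (Thm.~\ref{thm:board}) & $\Omega(\log n)$\\
Own costs, strictly increasing & $O(m^7\eps^{-2}\lambda^4\log\frac{2m}{\eps})$ (Cor.~\ref{cor:strict}) & $\Omega(\log n)$\\
Own costs & $O(nm^4\eps^{-2}\lambda^4)$ (Prop.~\ref{prop:linear}) & $\Omega(n/\log n)$ (Thm.~\ref{thm:lower})\\
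\bottomrule
\end{tabular}
\caption{Rounds needed to settle on a pure $\eps$-equilibrium, with $\lambda=\lceil\log_2(nm)\rceil$. The first upper bound is deterministic, the next two hold in expectation, and the last holds with probability $3/4$. The logarithmic lower bounds (Proposition~\ref{prop:log}) use $m=2$ and $\eps\le1/4$. The last uses $m=O(\log n)$ and $\eps<1/2$.}
\label{tab:results}
\end{table}

In particular, consider two of the assumptions of \citet{michou}: visible loads and strictly increasing latencies. Either one gives a polylogarithmic dependence on $n$, even without symmetry. With neither, the dependence becomes almost linear.

Our algorithms first bring Rosenthal's potential, or a slight perturbation of it, so close to its \emph{global} minimum that few improving moves remain. With loads, two searches for resource prices achieve an additive gap of $m^2+2$. The number of population counts they use does not depend on $n$ (Theorem~\ref{thm:structure}). Without loads, players run multiplicative weights in blocks, and each player gives a small permanent bonus to the action with which she starts a block. These bonuses limit how many players deviate, which in turn limits the fluctuation of the loads. Each block halves the expected potential gap, up to an additive term (Lemma~\ref{lem:contraction}). The almost linear lower bound comes from games in which a player learns something only when she is alone on a resource.

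\subsection{Related work}

\paragraph{Learning from partial feedback.}
\citet{cui}, \citet{panageas} and \citet{dadi} bound time-averaged or best-iterate exploitability without observing loads. The last two also guarantee no regret against arbitrary opponents, which we do not. The guarantee of \citet{michou} holds at every round, whereas our algorithms take $\eps$ as input and then stop. The bulletin-board model, in which all resource costs are posted, was studied for load balancing by \citet{kleinberg}. They and \citet{chenlu} analyze atomic games through the convex potential of a nonatomic game, and we use a relaxation of the same kind.

\paragraph{Concurrent dynamics and payoff queries.}
\citet{evendar} and \citet{berenbrink} obtain bounds doubly logarithmic in $n$ on parallel links with linear latencies. \citet{fotakis} reach almost-equilibria of singleton games. The sequential dynamics of \citet{chien} reaches multiplicative approximate equilibria of symmetric bounded-jump games in time polynomial in $n$. These rules are simpler than ours and apply to narrower classes. \citet{fearnley} give centralized payoff-query bounds that are logarithmic in $n$ for parallel links. Proposition~\ref{prop:log} is their threshold argument, adapted to our feedback models.

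\paragraph{Sources of the techniques.}
That sums of many nonconvex sets have a small duality gap is the Shapley--Folkman phenomenon \citep{aubin}. Prices have been used to coordinate large populations \citep{cummings}, and genericity to limit ties at those prices \citep{hsu}. Our price search is a centerpoint method \citep{basu}, with an iteration count independent of the right-hand side in the spirit of \citet{tardos}. Signalling through play is familiar from multiplayer bandits \citep{boursier}. Our second algorithm combines Hedge \citep{freund} with a discrete form of recursive regularization \citep{allenzhu,davis}.

\section{Model and Preliminaries}
\label{sec:model}

\paragraph{Game.}
There are $n\ge2$ players and a set $\mathcal E$ of $m\ge1$ resources. Player $i$ has a nonempty action set $\mathcal P_i\subseteq2^{\mathcal E}$. In a pure profile $a$, the load $L_e(a)$ is the number of players using $e$, and player $i$ pays $\sum_{e\in a_i}c_e(L_e(a))$. If $n_e$ players are able to use $e$, then $c_e:\{1,\ldots,n_e\}\to[0,1]$ is nondecreasing. Strict increase, when assumed, refers to this domain. We set $c_e(0)=0$ and $c_e(\ell)=c_e(n_e)$ for $\ell>n_e$.

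\paragraph{Approximate pure equilibria.}
By switching to $p\in\mathcal P_i$, player $i$ saves
\begin{equation}
 \gain_i(p;a)=\sum_{e\in a_i\setminus p}c_e(L_e(a))-\sum_{e\in p\setminus a_i}c_e(L_e(a)+1).
 \label{eq:gain}
\end{equation}
The profile $a$ is an $\eps$-PNE if all gains of all players are at most $\eps$. Throughout, $0<\eps\le1$. Play \emph{settles on an $\eps$-PNE within $\tau$ rounds} if one such profile is played in every round after round $\tau$.

\paragraph{Information.}
Players act in synchronous rounds. Player $i$ knows $n$, $\mathcal E$, $\eps$, her index $i$ and her set $\mathcal P_i$. She knows neither the latencies nor the other action sets. After $a$ is played, she receives one of the following.
\begin{itemize}
\item \emph{Cost feedback:} $c_e(L_e(a))$ for $e\in a_i$. This is the usual semi-bandit model.
\item \emph{Load feedback:} $c_e(L_e(a))$ and $L_e(a)$ for $e\in a_i$, as in \citet{michou}.
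\item \emph{Bulletin board:} $c_e(L_e(a))$ for all $e\in\mathcal E$.
\end{itemize}
Indices serve only to break symmetry. Anonymous players can draw random labels from $\{1,\ldots,\lceil n^2/\zeta\rceil\}$, which are distinct with probability at least $1-\zeta$. Treating unused labels as players whose only action is $\varnothing$, our upper bounds then hold with $\lceil n^2/\zeta\rceil$ in place of $n$.

\paragraph{Potential and prices.}
Let $V_e(\ell)=\sum_{r=1}^{\ell}c_e(r)$. Rosenthal's potential $\Phi(a)=\sum_eV_e(L_e(a))$ falls by exactly $\gain_i(p;a)$ when player $i$ switches to $p$. Extend $V_e$ to $[0,n]$ by linear interpolation. It is then convex, with slopes in $[0,1]$. For a mixed profile $\pi$, let $u(\pi)$ be the vector of expected loads, and define
\[
 W(\pi)=\sum_eV_e(u_e(\pi)).
\]
This function is convex and agrees with $\Phi$ on pure profiles. We call $\theta$ a \emph{price vector for $a$} if $c_e(L_e(a))\le\theta_e\le c_e(L_e(a)+1)$ for all $e$. In that case,
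\begin{equation}
 W(\pi)\ge\Phi(a)+\ip{\theta}{u(\pi)-L(a)}\qquad\text{for every }\pi.
 \label{eq:subgradient}
\end{equation}
Finally, $d(\pi,a)=\sum_i(1-\pi_i(a_i))$ is the expected number of players who deviate from $a$.

\section{Convex Relaxation and Price Search}
\label{sec:structure}

A good point for $W$ has to be turned into a good pure profile. Independent sampling can shift the loads by about $\sqrt n$, and this may leave too many improving moves. We give two remedies. The first is to sample only near a pure profile.

\begin{lemma}
\label{lem:sampling}
Let the players sample $\widehat a$ independently from $\pi$, and put $\xi=\|L(\widehat a)-u(\pi)\|_1$.
\begin{enumerate}
\item[(i)] $\Exp[\xi]\le m\sqrt{d(\pi,a)}$ for every pure profile $a$.
\item[(ii)] $\Phi(\widehat a)\le W(\pi)+\xi$.
\item[(iii)] If $\theta$ is a price vector for $\widehat a$, then $W(\pi)-W(\pi')\le\ip{\theta}{u(\pi)-u(\pi')}+\xi$ for every $\pi'$.
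\end{enumerate}
\end{lemma}
\begin{proof}
The indicator $\indic{e\in\widehat a_i}$ differs from the constant $\indic{e\in a_i}$ with probability at most $1-\pi_i(a_i)$, which therefore bounds its variance. So each load has variance at most $d(\pi,a)$, giving (i). Part (ii) holds because $V_e$ is $1$-Lipschitz. The function $z\mapsto V_e(z)-\theta_ez$ is also $1$-Lipschitz, so $W(\pi)\le\Phi(\widehat a)+\ip{\theta}{u(\pi)-L(\widehat a)}+\xi$. Subtracting~\eqref{eq:subgradient}, applied to $\pi'$ and $\widehat a$, gives (iii).
\end{proof}

The second remedy is to add small tolls, so that few kinds of players are indifferent at any prices. Let $\mathcal K$ be a public set of at most $4^m$ \emph{classes}. Given tolls $w:\mathcal K\times2^{\mathcal E}\to\bbR$, put
\[
 h_\theta(\kappa,p)=\ip{\theta}{\mathbf 1_p}+w(\kappa,p).
\]
Consider the graph on $\mathcal K\times2^{\mathcal E}$ that joins $(\kappa,p)$ to $(\kappa,p')$ whenever $p\ne p'$. It has at most $16^m$ edges. An edge is \emph{tight} at $\theta$ if $h_\theta$ has the same value at its two ends.

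\begin{lemma}
\label{lem:tolls}
Let $M=16^{m(m+1)}$. There are tolls $w=z/(nM)$, with $z$ taking values in $\{0,\ldots,M\}$, such that at every $\theta\in\bbR^m$, every forest of tight edges has at most $m$ edges.
\end{lemma}
\begin{proof}
Fix a forest with $m+1$ edges and orient them. The corresponding vectors $\mathbf 1_p-\mathbf 1_{p'}\in\bbR^m$ have a nontrivial linear dependency. If all these edges are tight at some $\theta$, the same combination of the differences $z(\kappa,p)-z(\kappa,p')$ vanishes. This is a nontrivial linear equation in $z$, because the signed incidence vectors of the edges of a forest are linearly independent. A uniformly random $z$ satisfies it with probability at most $1/(M+1)$. There are at most $M$ such forests, so some $z$ satisfies none of the equations.
\end{proof}

All players use the lexicographically first such $z$. For nonempty sets $\mathcal Q_i\subseteq\mathcal P_i$, let $\OPT(\mathcal Q)$ be the minimum of $W$ over mixed profiles supported on these sets. A \emph{count} is an operation in which each player supplies a bit and all players learn the sum. Section~\ref{sec:loads} implements counts by play.

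\begin{proposition}[Price search]
\label{prop:search}
Suppose that the latencies are publicly known multiples of $1/q$, where $q$ is a positive integer. Let each player privately hold a nonempty set $\mathcal Q_i\subseteq\mathcal P_i$ and a class $\kappa_i\in\mathcal K$. With $O(m^4(m+\log q))$ counts, the players can agree on a vector $\theta$ such that the sets $\mathcal Q_i'=\arg\min_{p\in\mathcal Q_i}h_\theta(\kappa_i,p)$ satisfy
\[
 \OPT(\mathcal Q')\le\OPT(\mathcal Q)+1.
\]
\end{proposition}
\begin{proof}
Let $V_e^*(t)=\max_{k\in\{0,\ldots,n\}}(tk-V_e(k))$, so that $V_e(y)=\max_{t\in[0,1]}(ty-V_e^*(t))$ on $[0,n]$. For $\pi$ supported on $\mathcal Q$ and $\theta\in[0,1]^m$, define
\[
 \mathcal L(\pi,\theta)=\sum_i\Exp_{p\sim\pi_i}[h_\theta(\kappa_i,p)]-\sum_eV_e^*(\theta_e),
 \qquad
 D(\theta)=\min_\pi\mathcal L(\pi,\theta).
\]
Then $\max_\theta\mathcal L(\pi,\theta)$ equals $W(\pi)$ plus the expected total toll, which lies in $[0,1]$. A minimizer $\pi^\star$ of this sum therefore has $W(\pi^\star)\le\OPT(\mathcal Q)+1$. If $\theta^\star$ maximizes $D$, the minimax theorem gives
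\[
 D(\theta^\star)\le\mathcal L(\pi^\star,\theta^\star)\le\max_\theta\mathcal L(\pi^\star,\theta)=D(\theta^\star).
\]
Hence each $\pi_i^\star$ is supported on the minimizers of $h_{\theta^\star}(\kappa_i,\cdot)$ in $\mathcal Q_i$. It thus suffices to maximize $D$ exactly.

To evaluate $D$ at a public point $\theta$, each player picks a minimizer $p_i\in\mathcal Q_i$. The vector $\sum_i\mathbf 1_{p_i}$ takes $m$ counts. The total toll takes $O(m^2)$ counts, one for each binary digit of $z(\kappa_i,p_i)$. These determine $D(\theta)$. If $k_e$ attains $V_e^*(\theta_e)$, they also determine the supergradient $s=\sum_i\mathbf 1_{p_i}-k$, which satisfies $D(\theta')\le D(\theta)+\ip{s}{\theta'-\theta}$ for all $\theta'$.

Consider the hyperplanes on which some edge is tight, together with the hyperplanes $\theta_e=j/q$ for $0\le j\le q$. They divide the cube into cells on which $D$ is affine. So $D$ has a maximizer in the set $\Theta$ of vertices of these cells. This set is public, and
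\[
 |\Theta|\le(16^m+m(q+1))^m .
\]

By the centerpoint theorem \citep[Section~1.4]{matousek}, every finite nonempty $S\subset\bbR^m$ has a point $\theta$ in its convex hull such that every closed halfspace containing $\theta$ contains at least $|S|/(m+1)$ points of $S$. Start with $S=\Theta$. Evaluate $D$ at a centerpoint $\theta$ of $S$, chosen by a fixed rule, and delete every $\theta'\in S$ with $\ip{s}{\theta'-\theta}\le0$. Repeat until $S$ is empty. This takes at most $(m+1)\ln|\Theta|+1=O(m^2(m+\log q))$ evaluations. Each deleted point has $D(\theta')\le D(\theta)$, so the best evaluated point maximizes $D$.
\end{proof}

Two price searches are enough. The first reduces the possible kinds of undecided players from doubly to singly exponential in $m$. The second reduces them to $m$.

\begin{theorem}
\label{thm:structure}
Suppose that the latencies are publicly known multiples of $1/q$. After $O(m^4(m+\log q))$ counts, each player either holds a single action or knows that she belongs to one of at most $m$ groups. Each group $\kappa$ has a public list $R_\kappa$ of at least two actions available to all its members, with $\sum_\kappa(|R_\kappa|-1)\le m$. It also has public integer quotas on $R_\kappa$ that sum to its size. Every profile $a$ that respects the single actions and the quotas satisfies
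\[
 \Phi(a)\le\min\Phi+m^2+2 .
\]
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:search} to the sets $\mathcal P_i$ with a single class, obtaining sets $\mathcal Q_i$. Let $\Lambda$ be the public family of subsets of $\mathcal E$ that lie on a tight edge. By Lemma~\ref{lem:tolls}, $|\Lambda|\le2m$. If $|\mathcal Q_i|\ge2$, then $\mathcal Q_i\subseteq\Lambda$.

Apply the proposition again to the sets $\mathcal Q_i$, with $\mathcal K=2^\Lambda$. Take $\kappa_i=\mathcal Q_i$ if $|\mathcal Q_i|\ge2$, and $\kappa_i=\varnothing$ otherwise. The resulting sets satisfy
\[
 \OPT(\mathcal Q')\le\OPT(\mathcal P)+2\le\min\Phi+2 .
\]
All players of a class $\kappa\ne\varnothing$ end with the same public set $R_\kappa=\arg\min_{p\in\kappa}h_\theta(\kappa,p)$. Spanning trees of these sets form a forest of tight edges, so $\sum_\kappa(|R_\kappa|-1)\le m$. The groups are the classes with $|R_\kappa|\ge2$.

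At most $2m$ further counts give the group sizes and the loads caused by all other players. Everyone can now compute the same fractional quotas attaining $\OPT(\mathcal Q')$. In each group, round down all quotas but one and give the remainder to that one. This moves a total mass of at most $m$. Each load changes by at most $m$, so $W$ rises by at most $m^2$.
\end{proof}

\section{Learning and Convergence}
\label{sec:learning}

We first implement Theorem~\ref{thm:structure} under load feedback. We then give an algorithm that needs no counts, and finally the lower bounds.

\subsection{Semi-Bandit Learning with Loads}
\label{sec:loads}

Call $e$ \emph{optional} for player $i$ if some but not all of her actions contain it. Let $N_e$ be the set of players for whom $e$ is optional. The other players put a constant load $f_e$ on $e$. Join two players if they share an optional resource, and split the players with at least two actions into connected \emph{components}. There are at most $m$ components, and none affects the loads on the optional resources of another. We therefore run our protocols in each component separately.

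Let $q=\lceil2m/\eps\rceil$. In the \emph{reduced game} of a component, each member's actions are restricted to her optional resources, and all other players have the single action $\varnothing$. The latencies of the component's resources are
\[
 \widetilde c_e(k)=\lfloor q\,c_e(f_e+k)\rfloor/q,\qquad 1\le k\le|N_e| .
\]
Only optional resources appear in~\eqref{eq:gain}, so a true gain exceeds the reduced gain by at most $m/q\le\eps/2$. It therefore suffices to find an $(\eps/2)$-PNE of each reduced game.

\begin{lemma}[Signalling]
\label{lem:signal}
The following operations are available within a component.
\begin{enumerate}
\item[(i)] Assume load feedback, or cost feedback with strictly increasing latencies. All players can learn the OR of their private bits in $2m^2$ rounds. They can broadcast a $k$-bit message in $O(m^2k)$ rounds, and find the least index among a set of volunteers in $O(m^2\log n)$ rounds.
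\item[(ii)] Assume load feedback. After a setup of $O(m^3\log n)$ rounds, a count takes $O(m^3\log n)$ rounds. Given a public resource $e$, a set $S\subseteq N_e$ of volunteers and a public $k\le|S|$, the first $k$ members of $S$ can be selected in $O(m^2\log n)$ rounds.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Fix $e$. In one round, all of $N_e$ use $e$. In the next, exactly those members with bit $0$ use it. A member with bit $0$ sees a change on $e$ if and only if some member has bit $1$. So every member can replace her bit by the OR over $N_e$. Sweep through all resources $m$ times. A shortest path between two players uses each resource at most once, so everyone ends with the OR over the component. A message is sent one bit at a time, possibly by several players holding the same message. If nobody sends, the message received is zero. The least index is found by binary search.

(ii) For each $e$, the first player of $N_e$ uses $e$ while the rest of $N_e$ avoid it. She learns $f_e$ and broadcasts it. From then on, the members of any subset of $N_e$ can learn its size in one round, by being the only members of $N_e$ on $e$. For a count, assign each player to her first optional resource. For each $e$, the assigned players with bit $1$ learn their number and broadcast it. For a selection, use binary search to find the least $t$ with $|S\cap\{1,\ldots,t\}|\ge k$. Each test takes one round and one OR.
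\end{proof}

\begin{algorithm}[t]
\caption{Price search under load feedback, run in each component}
\label{alg:loads}
\begin{algorithmic}[1]
\STATE Learn the reduced latencies $\widetilde c_e$ by binary search.
\STATE Apply Theorem~\ref{thm:structure} to the reduced game, and fill the quotas in order of index.
\WHILE{some player has a positive gain in the reduced game}
\STATE The first such player switches to a best response and broadcasts her old and new actions.
\ENDWHILE
\STATE Play the resulting profile forever.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Logarithmic convergence with loads]
\label{thm:loads}
In every congestion game with nondecreasing latencies in $[0,1]$, under load feedback, the deterministic Algorithm~\ref{alg:loads} settles on an $\eps$-PNE within $O(m^8\eps^{-1}\log n)$ rounds.
\end{theorem}
\begin{proof}
For line~1, fix $e$ and $j\in\{1,\ldots,q\}$. Let the members of $N_e$ with index at most $t$ use $e$, while the other members avoid it. One OR announces whether a user sees a cost of at least $j/q$. Binary search finds the least such $t$, if there is one, and the users then broadcast their number. That number grows by at most one when $t$ increases by one, so it is the least $k$ with $\widetilde c_e(k)\ge j/q$. Over all $e$ and $j$, this reveals the reduced latencies in $O(m^3q\log n)$ rounds.

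By Lemma~\ref{lem:signal}, the counts in line~2 take $O(m^7(m+\log q)\log n)$ rounds. The members of a group share two distinct actions, and any resource on which these differ is optional for all of them. The quotas can therefore be filled by at most $m$ selections in total. All reduced loads are now public, and the broadcasts in line~4 keep them public. Each player can thus compute her gains.

Each move in line~4 lowers the reduced potential by at least $1/q$. By Theorem~\ref{thm:structure}, there are at most $q(m^2+2)$ moves, and each takes $O(m^2\log n+m^3)$ rounds. The loop ends at an exact PNE of the reduced game. Since $q=O(m/\eps)$, the bound follows.
\end{proof}

If the latencies are integers in $[0,C]$ for a known $C\ge1$, rescaling and taking $\eps=1/(2C)$ gives an exact PNE in $O(m^8C\log n)$ rounds.

\subsection{Learning from Costs Alone}
\label{sec:costs}

We now work with the bulletin board. Each player keeps an \emph{anchor} $a_i\in\mathcal P_i$ and a \emph{habit} $b_i:\mathcal P_i\to[0,\eps/2]$, which she subtracts from her costs. Define
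\[
 F_b(\pi)=W(\pi)-\sum_i\ip{b_i}{\pi_i},
 \qquad
 \Gamma(a,b)=F_b(a)-\min_{a'\text{ pure}}F_b(a').
\]
A switch of player $i$ to $p$ lowers $F_b$ by the \emph{adjusted gain} $\gain_i(p;a)+b_i(p)-b_i(a_i)$. She can compute it from the \emph{quote} of $a$, which is the list of pairs $(c_e(L_e(a)),c_e(L_e(a)+1))$. Appendix~\ref{app:board} shows how to obtain a quote from the board. Algorithm~\ref{alg:habit} uses the parameters
\[
 \lambda=\lceil\log_2(nm)\rceil,\quad
 \delta=\frac{\eps}{2\lambda},\quad
 \alpha=\frac\delta8,\quad
 \eta=\frac{\alpha}{4m^2},\quad
 \beta=\frac{2^{-m}}n,\quad
 T=\left\lceil\frac{\ln(1/\beta)}{\eta\alpha}\right\rceil .
\]

\begin{algorithm}[t]
\caption{Multiplicative weights with habits, for player $i$}
\label{alg:habit}
\begin{algorithmic}[1]
\STATE Choose any $a_i\in\mathcal P_i$ and set $b_i\equiv0$.
\FOR{each of $\lambda$ blocks}
\STATE Add $\delta$ to $b_i(a_i)$. Set $\omega_i(a_i)=1$ and $\omega_i(p)=\beta$ for $p\ne a_i$.
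\FOR{$t=1,\ldots,T$}
\STATE Play an action drawn from $\pi_i^t\propto\omega_i$, and read the posted costs $\theta^t$.
\STATE Multiply each $\omega_i(p)$ by $\exp\bigl(-\eta(\ip{\theta^t}{\mathbf 1_p}-b_i(p))\bigr)$.
\ENDFOR
\STATE Draw a new anchor $a_i$ from $\bar\pi_i=T^{-1}\sum_t\pi_i^t$.
\ENDFOR
\LOOP
\STATE Obtain the quote of $a$. If her largest adjusted gain exceeds $\eps/2$, let $a_i'$ attain it. Otherwise let $a_i'=a_i$.
\STATE Write $a^{(j)}=(a'_1,\ldots,a'_j,a_{j+1},\ldots,a_n)$. If $a^{(n)}$ has the same quote as $a$, play $a_i'$ forever.
\STATE Otherwise, find by binary search a $j$ such that $a^{(j-1)}$ has the quote of $a$ and $a^{(j)}$ does not. Replace $a$ by $a^{(j)}$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Contraction]
\label{lem:contraction}
Suppose a block starts from the state $(a,b^-)$ and ends in $(a^+,b)$. Assume that each $\theta^t$ is a price vector, common to all players, for the profile sampled at step $t$. Then
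\[
 \Exp[\Gamma(a^+,b)]\le\frac12\Gamma(a,b^-)+\frac{11m^2}{\delta}.
\]
\end{lemma}

The new habit charges $\delta$ for each player who leaves the anchor. A minimizer of $F_b$ therefore differs from $a$ in at most $\Gamma(a,b^-)/\delta$ players. Because the initial weights concentrate on the anchor, both the total regret and the load fluctuations are governed by the number of deviating players, rather than by $n$. Appendix~\ref{app:contraction} gives the proof.

\begin{theorem}[Convergence with a bulletin board]
\label{thm:board}
In every congestion game with nondecreasing latencies in $[0,1]$, Algorithm~\ref{alg:habit} with a bulletin board always settles on an $\eps$-PNE. The expected number of rounds is $O(m^3\eps^{-2}\lambda^4)$.
\end{theorem}

The proof is in Appendix~\ref{app:board}. Each round requires $O(m|\mathcal P_i|)$ real operations of player $i$.

\begin{corollary}
\label{cor:strict}
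If the latencies are strictly increasing, then under cost feedback the players can settle on an $\eps$-PNE in $O(m^7\eps^{-2}\lambda^4\log(2m/\eps))$ expected rounds.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:habit} with accuracy $\eps/2$ on each reduced game. After each of its rounds, the members of $N_e$ who used $e$ broadcast its rounded cost by Lemma~\ref{lem:signal}(i). If there are none, everyone receives $\widetilde c_e(0)=0$. This simulates the board in $O(m^3\log(2m/\eps))$ rounds. Sum the expected times over the at most $m$ components.
\end{proof}

The same simulation works under load feedback with nondecreasing latencies. There it gives a computationally cheap alternative to Algorithm~\ref{alg:loads}.

\subsection{Lower Bounds}

Both lower bounds allow shared randomness, unlimited computation, and public knowledge of all action sets. They are proved in Appendix~\ref{app:lower}. The first shows that Theorem~\ref{thm:loads} has the right dependence on $n$.

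\begin{proposition}
\label{prop:log}
Suppose all players see all loads and costs. For every dynamics and every $\tau$, there is a symmetric game on two parallel links with strictly increasing latencies in which a $(1/4)$-PNE is played during the first $\tau$ rounds with probability at most $2^\tau/n$.
\end{proposition}

\begin{theorem}[Slow learning without loads]
\label{thm:lower}
Let $\eps<1/2$ and $m=2\lceil\log_2n\rceil+1$. For every dynamics under cost feedback and every $\tau$, there is a game with $m$ resources, two actions per player and nondecreasing latencies in $\{0,\frac12,1\}$ in which an $\eps$-PNE is played during the first $\tau$ rounds with probability at most $m\tau/n$.
\end{theorem}

For constant $\eps$, Theorem~\ref{thm:loads} solves these same games in $O(\log^9n)$ rounds once loads are visible. The next bound, proved in Appendix~\ref{app:board}, matches Theorem~\ref{thm:lower} up to polylogarithmic factors in this regime.

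\begin{proposition}
\label{prop:linear}
In every congestion game with nondecreasing latencies in $[0,1]$, under cost feedback, the players can settle on an $\eps$-PNE within $O(nm^4\eps^{-2}\lambda^4)$ rounds with probability at least $3/4$.
\end{proposition}

\section{Discussion and Limitations}

With nondecreasing latencies, Rosenthal's potential is close enough to a convex function that a large population can be brought to an approximate pure equilibrium almost entirely in parallel. What can force almost $n$ rounds is that information fails to spread. Visible loads, posted costs and strictly increasing latencies each remove this obstacle.

Our algorithms are protocols that all players must follow. They use exact observations and a common clock, and they guarantee neither low regret against other behavior nor low exploitability before they stop. The approximation is additive, and the polynomial factors in $m$ are not optimized. Algorithm~\ref{alg:loads} computes centerpoints of exponentially large sets, so Theorem~\ref{thm:loads} bounds rounds and not computation.

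The games in Theorem~\ref{thm:lower} are asymmetric, and we do not know whether the separation persists for symmetric games. We also leave open whether a bulletin board permits a dependence of $O(\log n)$, and whether $\mathrm{poly}(m,1/\eps,\log n)$ rounds suffice for nonmonotone latencies.

\appendix

\section{Proof of the Contraction Lemma}
\label{app:contraction}
\begin{proof}[Proof of Lemma~\ref{lem:contraction}]
Let $a^\star$ minimize $F_b$ over pure profiles, and write
\[
 \Gamma=\Gamma(a,b^-),\qquad X=\Exp[\Gamma(a^+,b)],\qquad R=d(a^\star,a),\qquad Y=\Exp[d(a^+,a)].
\]
Since $d(\cdot,a)$ is affine, $Y=\Exp[d(\bar\pi,a)]=T^{-1}\sum_t\Exp[d(\pi^t,a)]$.

\emph{Distances.} For every pure profile $a'$,
\[
 F_b(a')-F_b(a)=F_{b^-}(a')-F_{b^-}(a)+\delta\,d(a',a)\ge-\Gamma+\delta\,d(a',a).
\]
As $F_b(a)\ge F_b(a^\star)$, this gives $\delta\,d(a',a)\le\Gamma+\Gamma(a',b)$. Taking $a'=a^\star$ and $a'=a^+$ yields
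\begin{equation}
 \delta R\le\Gamma,\qquad \delta Y\le\Gamma+X.
 \label{eq:distances}
\end{equation}

\emph{Regret.} Shifting all losses of a player by the same amount does not change her distributions. We may therefore analyze the update with the losses
\[
 \ell_i^t(p)=\ip{\theta^t}{\mathbf 1_p-\mathbf 1_{a_i}}-b_i(p)+b_i(a_i).
\]
These vanish at $a_i$ and have absolute value at most $2m\le1/\eta$. Let $S_i^t$ be the total weight before step $t$. The inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ gives
\[
 \ln(S_i^{t+1}/S_i^t)\le-\eta\ip{\pi_i^t}{\ell_i^t}+4m^2\eta^2(1-\pi_i^t(a_i)).
\]
Also $\ln S_i^1\le2^m\beta=1/n$, and the weight of $a_i^\star$ alone gives
\[
 \ln S_i^{T+1}\ge-\indic{a_i^\star\ne a_i}\ln(1/\beta)-\eta\sum_t\ell_i^t(a_i^\star).
\]
Put $r^t=\sum_i(\ip{\pi_i^t}{\ell_i^t}-\ell_i^t(a_i^\star))$. Summing over steps and players, and using $\ln(1/\beta)\ge1$, we obtain
\begin{equation}
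 \frac1T\sum_t\Exp[r^t]\le\frac{1+R\ln(1/\beta)}{\eta T}+4m^2\eta Y\le\alpha(1+R+Y).
 \label{eq:regret}
\end{equation}

\emph{Potential.} Parts (i) and (iii) of Lemma~\ref{lem:sampling}, applied conditionally on the past, give
\[
 \Exp[F_b(\pi^t)]-F_b(a^\star)\le\Exp[r^t]+m\,\Exp\sqrt{d(\pi^t,a)} .
\]
The habit term is linear, so parts (i) and (ii) give $\Exp[F_b(a^+)]\le\Exp[F_b(\bar\pi)]+m\sqrt Y$. By convexity of $F_b$, concavity of the square root and~\eqref{eq:regret},
\[
 X\le\alpha(1+R+Y)+2m\sqrt Y\le\alpha+\alpha R+2\alpha Y+\frac{m^2}{\alpha}.
\]
Substituting~\eqref{eq:distances} and $\alpha=\delta/8$ gives
\[
 X\le\frac38\Gamma+\frac14X+\frac\delta8+\frac{8m^2}\delta .
\]
Rearranging and using $\delta\le1$ proves the lemma.
\end{proof}

Initially $\Gamma\le nm\le2^\lambda$. After all $\lambda$ blocks, the habits lie in $[0,\lambda\delta]=[0,\eps/2]$, and
\begin{equation}
 \Exp[\Gamma(a,b)]\le1+\frac{22m^2}{\delta}\le\frac{46m^2\lambda}{\eps}.
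 \label{eq:finalgap}
\end{equation}

\section{From a Small Potential Gap to Equilibrium}
\label{app:board}
\begin{proof}[Proof of Theorem~\ref{thm:board}]
The blocks take $\lambda T=O(m^3\eps^{-2}\lambda^4)$ rounds. It remains to analyze the final loop. Write $(c_e^-,c_e^+)$ for the quote of $a$.

\emph{Obtaining a quote.} Playing $a$ reveals $c^-$. Fix $e$, and call a player a candidate if she does not use $e$ but is able to. In test $j$, all candidates with index at most $j$ switch to an action containing $e$, and everyone else plays $a$. If test $n$ leaves the cost of $e$ unchanged, then $c_e^+=c_e^-$. This follows from monotonicity if there is a candidate, and from our convention for $c_e(n_e+1)$ if there is none. Otherwise, binary search finds a $j$ for which tests $j-1$ and $j$ give different costs. Player $j$ is then a candidate. When she alone switches, the board shows $c_e^+$. A quote thus takes $O(m\log n)$ rounds, and an iteration of the loop takes $O(m\log^2n)$.

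\emph{Stopping.} Suppose $a'=a^{(n)}$ has the quote of $a$. A player with $a_i'=a_i$ has the same adjusted gains as before, so they are at most $\eps/2$. For a player with $a_i'\ne a_i$, let $g_e=c_e^-$ on $a_i$ and $g_e=c_e^+$ elsewhere. Then $a_i'$ minimizes $\ip{g}{\mathbf 1_p}-b_i(p)$. Since $c^-\le g\le c^+$, for every $p\in\mathcal P_i$,
\[
 \gain_i(p;a')=\sum_{e\in a_i'\setminus p}c_e^--\sum_{e\in p\setminus a_i'}c_e^+
 \le\ip{g}{\mathbf 1_{a_i'}-\mathbf 1_p}\le b_i(a_i')-b_i(p).
\]
So all adjusted gains at $a'$ are at most $\eps/2$. As the habits lie in $[0,\eps/2]$, the profile $a'$ is an $\eps$-PNE.

\emph{Progress.} Otherwise $a^{(0)}=a$ and $a^{(n)}$ have different quotes. Binary search keeps a lower endpoint with the quote of $a$ and an upper endpoint with a different quote, so it finds the required $j$. The vector $c^-$ is a price vector for $a^{(j-1)}$. By~\eqref{eq:subgradient} and $c^-\le c^+$,
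\[
 \Phi(a^{(j-1)})-\Phi(a)\le\sum_{i<j}\ip{c^-}{\mathbf 1_{a_i'}-\mathbf 1_{a_i}}\le-\sum_{i<j}\gain_i(a_i';a).
\]
Every target $a_i'$ has nonnegative adjusted gain, so $F_b(a^{(j-1)})\le F_b(a)$. The quotes of $a^{(j-1)}$ and $a^{(j)}$ differ, so $a_j'\ne a_j$. The adjusted gain of player $j$ is the same at $a^{(j-1)}$ as at $a$, and hence exceeds $\eps/2$. Thus $F_b(a^{(j)})<F_b(a)-\eps/2$.

If the loop starts with gap $\Gamma$, it therefore has at most $1+2\Gamma/\eps$ iterations. By~\eqref{eq:finalgap}, it takes $O(m^3\eps^{-2}\lambda^3)$ rounds in expectation.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:linear}]
Run the blocks of Algorithm~\ref{alg:habit}, replacing each step by $nm$ rounds. Let $\widehat a$ be the sampled profile. In round $(j,e)$, player $j$ switches to an action containing $e$ if she has one and $e\notin\widehat a_j$. In every other case, players follow $\widehat a$. A player who joins $e$ sees $\theta_e=c_e(L_e(\widehat a)+1)$. A player already on $e$ obtains the same number as the largest cost of $e$ over the rounds $(1,e),\ldots,(n,e)$. So each player learns a common price vector on all resources she can use, and~\eqref{eq:finalgap} holds.

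Next run $\lfloor368m^2\lambda/\eps^2\rfloor+1$ sweeps. In a sweep, each player in turn spends $m$ rounds reading the costs of the resources she can use, while the others play their anchors. She moves her anchor if this has adjusted gain above $\eps/2$. By~\eqref{eq:finalgap} and Markov's inequality, with probability at least $3/4$ there are at most $368m^2\lambda/\eps^2$ moves. In that case some sweep has no move. The anchors then form an $\eps$-PNE and never change again. After the last sweep, everyone plays her anchor forever. The total is $O(nm^4\eps^{-2}\lambda^4)$ rounds.
\end{proof}

\section{Proofs of the Lower Bounds}
\label{app:lower}
\begin{proof}[Proof of Proposition~\ref{prop:log}]
For $k\in\{1,\ldots,n\}$, consider links $A$ and $B$ with
\[
 c_A(\ell)=\frac{\ell}{8n}+\frac34\indic{\ell>k},\qquad c_B(\ell)=\frac{\ell}{8n}+\frac38\qquad(1\le\ell\le n).
\]
If $L_A>k$, a user of $A$ gains more than $1/4$ by switching. If $L_A<k$, a user of $B$ does. Every $(1/4)$-PNE therefore has $L_A=k$.

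Fix all random bits of the dynamics. The feedback in a round is determined by the profile and the bit $\indic{L_A>k}$. Over all $n$ games, fewer than $2^\tau$ distinct profiles occur in the first $\tau$ rounds, and each is a $(1/4)$-PNE of at most one game. Averaging over the random bits and over $k$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $h=\lceil\log_2n\rceil$. There is one safe resource of constant cost $1/2$, and there are $2h$ risky resources, indexed by $\{1,\ldots,h\}\times\{0,1\}$. Player $i$ chooses between the safe resource and the set
\[
 p_i=\{(r,\ \text{the $r$th binary digit of }i-1):1\le r\le h\}.
\]
These sets are distinct and have equal size. In the game $G_0$, every risky resource costs $1$ at every positive load. For $s\in\{1,\ldots,n\}$, the game $G_s$ differs from $G_0$ only in that $c_e(1)=0$ for $e\in p_s$.

In $G_s$, a player $i\ne s$ pays at least $1$ on $p_i$, because $p_i\not\subseteq p_s$. She is therefore safe in every $\eps$-PNE. Player $s$ then pays $0$ on $p_s$ and must choose it. So in the unique $\eps$-PNE, player $s$ is the only risky player.

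Fix all random bits, and let $a^t$ be the profile played in round $t$ in $G_0$. Set $I_0=\varnothing$. Obtain $I_t$ from $I_{t-1}$ by adding each player $i\notin I_{t-1}$ who, in $a^t$, is the only player outside $I_{t-1}$ on some risky resource. Each resource adds at most one player per round, so $|I_t|\le mt$. These sets do not depend on $s$.

We claim that, in every $G_s$, each player outside $I_t$ has the same history through round $t$ as in $G_0$. Assume this for $t-1$. Then every player $i\notin I_{t-1}$ plays $a_i^t$ in round $t$. If also $i\notin I_t$, she shares each risky resource she uses with another player outside $I_{t-1}$. She sees cost $1$ there, whatever the players in $I_{t-1}$ do. The safe resource always shows $1/2$. This proves the claim.

Suppose now that the $\eps$-PNE of $G_s$ is played in round $t\le\tau$ and that $s\notin I_{t-1}$. By the claim, the players outside $I_{t-1}$ act as in $a^t$. So $s$ is the only risky player among them in $a^t$, and $s\in I_t$. The dynamics therefore succeeds by round $\tau$ only if $s\in I_\tau$, which holds for at most $m\tau$ values of $s$. Averaging over the random bits and over $s$ completes the proof.
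\end{proof}

\end{document}
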